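# Sequential design over convex symmetric classes: a sharp threshold at $n^{-1/2}$

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Gaussian width; minimax rate; nonparametric regression; optimal design density; sequential design; van Trees inequality.

*MSC 2020:* Primary 62L05; secondary 62G08, 62K05.

*Abstract:* Sequential design can reduce the constant in the mean integrated squared error of a nonparametric estimate. We ask when it can improve the minimax rate. We consider uniformly bounded, convex, symmetric classes of functions on the unit cube that satisfy an approximation condition, for which a uniform Hölder bound with any positive exponent suffices. The responses must have bounded Fisher information and provide an unbiased statistic with bounded variance. For every such class we prove that, if a sequential design attains the rate $n^{-r}$ with $1/2\le r\le 1$, then independent design points from one fixed density attain it up to a factor $(\log n)^6$. For shift-invariant classes the uniform density suffices, with one more logarithm. The threshold is sharp. For every $0<r<1/2$ there is such a class on which, under Gaussian noise, two batches attain $n^{-r}$ up to logarithms while every fixed design is polynomially slower. For $r\le 1/3$ this gain in the exponent is the largest possible.

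## 1. INTRODUCTION

An experimenter who wants to learn a function $m$ from noisy responses can choose the inputs in two ways. A fixed design draws all of them in advance. A sequential design lets the data guide each choice:

$$\text{Past data}\ \to\ \text{Input } X_t\ \to\ \text{Response } Y_t\ \to\ \text{Input } X_{t+1}\ \to\ \cdots\ \to\ \text{Estimate } \hat m .$$

Feedback makes an experiment slower to run and harder to analyse, so one would like to know beforehand how much it can gain.

For smooth functions, optimal and sequential design densities have been studied by Müller (1984), Cheng, Hall, & Titterington (1998), Efromovich (2008), and Panknin, Müller, & Nakajima (2021). Zhao & Yao (2012) treated many targets in one framework. They showed that, for estimates with a global bandwidth, the best density is proportional to the local standard deviation, and they proposed to learn it in batches. In these works the design improves the constant in the mean integrated squared error (MISE) but leaves the rate unchanged.

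Whether a cleverer use of feedback could improve the rate has been decided one class at a time. Golubev (1992) ruled this out for Sobolev balls, and Castro, Willett, & Nowak (2005) for Hölder balls. Bull (2013) obtained negative results for Besov balls under local uniform loss. Arias-Castro, Candès, & Davenport (2013) showed that at most a logarithm can be gained for sparse vectors. Faster rates are possible for some non-convex classes, such as the piecewise constant functions of Castro, Willett, & Nowak (2005).

Without noise there is a general principle. Over a convex symmetric class, feedback reduces the worst-case error of deterministic methods by at most a factor of two (Gal & Micchelli, 1980; Traub, Wasilkowski, & Woźniakowski, 1988). This principle fails with random noise (Plaskota, 1996) and for randomized methods (Heinrich, 2024). Krieg, Novak, & Ullrich (2025) bound the possible gain for exact linear measurements. We know of no general result that says when feedback can improve the rate of estimating a function from noisy values.

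A simple case shows what is involved. Suppose that $m$ vanishes outside one of $k$ regions, and that inside this region it takes $D$ unknown values $\pm1$. A fixed design needs about $kD$ observations. A sequential design can locate the region first and needs about $k+D$. However, a convex class containing these functions also contains their averages, which have amplitude $1/k$ in all $k$ regions. These averages have $k$ times less energy, and every design needs about $k^2\cdot kD$ observations to estimate them. Thus the gain from feedback at one sample size comes with slow convergence at a larger one.

Our purpose is to show that this trade-off is general. Write $R_{\rm fix}$ and $R_{\rm seq}$ for the minimax MISE under the best fixed density and the best sequential design. For bounded convex symmetric classes, under the regularity conditions of Section 2.1, we prove that

$$R_{\rm fix}(n)\ \lesssim\ (\log n)^6\Big\{\max_{1\le j\le n^{\kappa}} j\,R_{\rm seq}(j^2n)+n^{-1}\Big\}$$

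for a constant $\kappa$. Hence feedback cannot improve the exponent of a rate that is $n^{-1/2}$ or faster. The proof does not require knowing the rate or the optimal design. We also show that the conclusion fails at every slower polynomial rate.

The proof converts the van Trees inequality (Gill & Levit, 1995) into a design by convex duality. Its geometric input is Pisier's bound on the Gaussian projection, and the repeated halving of dimension follows an idea in Milman & Pisier (1987). Denoising a linear statistic over a set of small Gaussian width is familiar from Nikolov, Talwar, & Zhang (2013). Our examples below the threshold are noisy, multiscale versions of the mixed-norm classes of Heinrich (2024).

Section 2 gives the comparison theorem, its consequence for the uniform design, and the examples. Section 3 verifies the assumptions in several inference problems, and Section 4 discusses limitations. Proofs are in the Appendix.

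## 2. METHODOLOGY

### 2.1. Optimal Design

Let $\mathcal F$ be a class of measurable functions $m:[0,1]^d\to[-1,1]$, and let $\|\cdot\|$ be the $L_2$ norm. An observation taken at $x$ has a law that depends on the past only through $x$. Besides $m$, the model may contain nuisance parameters.

**Assumption 1.** There are constants $V$ and $I$ with the following properties.

(i) Under every law in the model, an observation at $x$ yields a statistic $T$ with $E(T\mid x)=m(x)$ and $E(T^2\mid x)\le V$.

(ii) The model contains a submodel, indexed by $m\in\mathcal F$, in which an observation at $x$ has density $q_x\{y,m(x)\}$. Here $q_x(y,a)$ is positive, jointly measurable, and continuously differentiable in $a\in[-1,1]$. The score $\partial_a\log q_x$ has mean zero and variance at most $I$. The Kullback–Leibler divergence between $q_x(\cdot,a)$ and $q_x(\cdot,a')$ is at most $I(a-a')^2$.

Let $\Pi_k m$ be obtained by averaging $m$ over each dyadic cube of side $2^{-k}$.

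**Assumption 2.** The class $\mathcal F$ is convex and symmetric, that is, $\mathcal F=-\mathcal F$. There are $c_0\ge1$ and $\gamma>0$ such that, for all $m\in\mathcal F$ and $k\ge0$,

$$\|m-\Pi_km\|\le c_02^{-\gamma k}\quad\text{and}\quad \sup_x|c_0^{-1}\Pi_km(x)-m'(x)|\le c_02^{-\gamma k}\ \text{ for some } m'\in\mathcal F. \tag{1}$$

Condition (1) holds whenever $\mathcal F$ is contained in a Hölder ball of any exponent $\gamma>0$: take $m'=m/c_0$. Its second part also holds whenever $\Pi_k\mathcal F\subset\mathcal F$, so univariate total variation balls are included.

**Definition 1.** *Let $R_{\rm fix}(n)$ be the infimum, over design densities and estimates, of the maximal value of $E\|\hat m-m\|^2$ over the whole model, when the $n$ design points are drawn independently from the density. Let $R_U(n)$ be the same quantity for the uniform density. Let $R_{\rm seq}(n)$ be the infimum, over all randomized sequential designs with $n$ observations and all estimates, of the maximal value of $E\|\hat m-m\|^2$ over the submodel of Assumption 1(ii).*

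The comparison favours the sequential design, which knows the nuisance parameters. Clearly $R_{\rm seq}\le R_{\rm fix}\le R_U$.

**Theorem 1.** *Under Assumptions 1–2, there are constants $C$ and $\kappa$, depending only on $d,V,I,c_0$ and $\gamma$, such that for all $n\ge2$,*

$$R_{\rm fix}(n)\le C(\log n)^6\Big\{\max_{1\le j\le n^\kappa} j\,R_{\rm seq}(j^2n)+\frac1n\Big\}. \tag{2}$$

Define the rate exponent $r_{\rm seq}=\liminf_n\log\{1/R_{\rm seq}(n)\}/\log n$, and define $r_{\rm fix}$ in the same way.

**Corollary 1.** *Suppose that Assumptions 1–2 hold.*

*(i) If $R_{\rm seq}(n)=O(n^{-r})$ with $1/2\le r\le1$, then $R_{\rm fix}(n)=O\{n^{-r}(\log n)^6\}$.*

*(ii) If $r_{\rm seq}\ge1/2$ and $\|m\|>0$ for some $m\in\mathcal F$, then $r_{\rm fix}=r_{\rm seq}$.*

Theorem 1 follows from a finite-dimensional result that allows any design space and any quadratic loss. Suppose that every $m\in\mathcal F$ is constant on each cell of a partition into $p$ cells, and identify $m$ with $(m_1,\dots,m_p)\in[-1,1]^p$. For a matrix $S$ with $p$ columns, let $R^S_{\rm seq}(N)$ be the minimax risk of sequential designs with $N$ observations from the densities $q_x$, under the squared Euclidean loss $|\hat z-Sm|^2$.

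**Theorem 2.** *Let $\mathcal F\subset[-1,1]^p$ be convex and symmetric, let $q_x$ be as in Assumption 1(ii), and let $S$ have rank $D\ge1$. For every $n$ there are a probability vector $(\xi_1,\dots,\xi_p)$ and an estimate $\hat z$ with the following property. If $m\in\mathcal F$ and $(K_t,T_t)$, $t\le n$, are independent copies of a pair satisfying*

$$P(K=i)=\xi_i,\qquad E(T\mid K=i)=m_i,\qquad E(T^2\mid K)\le V,$$

*then, with $C$ depending only on $V$ and $I$,*

$$E|\hat z-Sm|^2\le C\{\log(2p)\}^6\max_{1\le j\le2D}j\,R^S_{\rm seq}(j^2n). \tag{3}$$

The design is built in three steps.

(P1) For $j=1,2,4,\dots$, use the bound on the sequential risk at sample size $j^2n$ to find a matrix $L^{(j)}$ that approximates $S$. The columns of $L^{(j)}$ have small total length, and the bias set $(S-L^{(j)})\mathcal F$ has small Gaussian width.

(P2) Form the differences $M^{(j)}=L^{(j)}-L^{(j/2)}$. To each attach the design that samples cell $i$ in proportion to the length of column $i$. Keep the half of the target space on which these designs have low variance, and repeat (P1)–(P2) on the other half.

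(P3) Sample from the average of all these designs. Estimate each piece $M^{(j)}m$ separately and add the estimates.

The allocation in (P2) is the square-root rule of Elfving (1952) and Zhao & Yao (2012, Theorem 1). The final design is therefore a mixture of $O(\log^2p)$ square-root designs. At level $j$ the standard deviation grows like $j^{1/2}$ and the width falls like $j^{-1/2}$. The error of a piece is bounded by their product, which explains the form of (3).

### 2.2. Relative Efficiency of Uniform Design

The density in Theorem 1 depends on $\mathcal F$. If the class treats all locations alike, it can be taken uniform. Call $\mathcal F$ shift-invariant if it is closed under $m\mapsto m(\cdot+t \bmod 1)$ for every $t\in[0,1)^d$.

**Theorem 3.** *Suppose that Assumptions 1–2 hold and that $\mathcal F$ is shift-invariant. Then (2) holds with $R_U$ in place of $R_{\rm fix}$ and $(\log n)^7$ in place of $(\log n)^6$.*

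For a set $K$ in a Hilbert space, write $w(K)=E\sup_{v\in K}\langle g,v\rangle$ for its Gaussian width, where $g$ is standard Gaussian. In infinite dimensions $g$ is the isonormal process, and $w(K)$ is the supremum of the widths of finite subsets. The next proposition records two standard consequences of entropy arguments; see Yang & Barron (1999).

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) If $\mathcal F$ is symmetric and $w(\mathcal F)<\infty$, then $R_U(n)=O(n^{-1/2})$.*

*(ii) For any $\mathcal F$, if $R_{\rm seq}(n)=O(n^{-r})$ with $r>0$, then $R_U(n)=O\{n^{-r/(1+r)}\}$.*

By part (i) and Corollary 1, sequential design cannot improve the exponent for any nonzero class of finite width that satisfies Assumption 2. This covers each class below and, under Assumption 1, *every* nonzero convex symmetric subclass of it. Such subclasses arise from boundary conditions, linear differential equations, additivity, or further norm constraints.

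**Example 1.** A Hölder ball with smoothness greater than $d/2$. Its width is finite by Dudley's entropy bound.

**Example 2.** The unit ball of a reproducing kernel Hilbert space whose kernel $G$ is Hölder continuous and has $G(x,x)\le1$. Its width is at most $\{\int G(x,x)\,dx\}^{1/2}\le 1$.

**Example 3.** Neural networks $\sum_la_l(u_l^Tx+b_l)_+$ of any size, with $\sum_l|a_l|\le1$ and $\|u_l\|_1+|b_l|\le1$. They are Lipschitz. The class is the symmetric convex hull of a family that is Lipschitz in finitely many bounded parameters, so its width is finite.

### 2.3. Batch-Sequential Design

We now show that the threshold $1/2$ cannot be lowered. Let $d=1$ and fix $\beta>2$. For each scale $\nu\ge1$, divide $[0,1)$ into $k_\nu=2^\nu$ equal blocks, and divide each block into $D_\nu=2^{\lceil\beta\nu\rceil-\nu}$ equal intervals. Let $h_{\nu cl}$ equal $1$ on the left half of interval $l$ in block $c$, equal $-1$ on its right half, and vanish elsewhere. Define

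$$\mathcal F_\beta=\Big\{m=\sum_{\nu,c,l}\theta_{\nu cl}h_{\nu cl}:\ \sum_{\nu,c}\max_l|\theta_{\nu cl}|\le1\Big\},\qquad r(\beta)=\min\Big\{\frac2{\beta+2},\frac1{\beta-1}\Big\}.$$

**Theorem 4.** *Let $Y=m(X)+\varepsilon$ with standard normal errors. The class $\mathcal F_\beta$ satisfies Assumption 2. A design with two batches has maximal risk $O\{n^{-r(\beta)}(\log n)^2\}$ over $\mathcal F_\beta$. Every design whose points are chosen before any response is seen has maximal risk at least $c\,n^{-1/\beta}$, where $c>0$ depends only on $\beta$.*

As $\beta$ ranges over $(2,\infty)$, $r(\beta)$ takes every value in $(0,1/2)$, and always $r(\beta)>1/\beta$. So every fixed design has a relative efficiency loss tending to 100%. For $\beta\ge4$, that is, for $r=r(\beta)\le1/3$, we have $1/\beta=r/(1+r)$. By Proposition 1(ii), no class allows a larger gain in the exponent in this range.

TABLE 1: Exponents in Theorem 4.

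| $\beta$ | 5/2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Any fixed design, at most | 2/5 | 1/3 | 1/4 | 1/5 | 1/6 |
| Two batches, at least | 4/9 | 2/5 | 1/3 | 1/4 | 1/5 |

## 3. APPLICATIONS IN NONPARAMETRIC INFERENCE

We verify Assumption 1 for several targets considered by Zhao & Yao (2012). In each case Theorem 1 applies to every class satisfying Assumption 2. The errors $\varepsilon$ are independent of the inputs and covariates, with mean zero and variance one, and the normal law is among those allowed.

### 3.1. Inference for Mean Regression Function

Let $Y=m(X)+\sigma(X)\varepsilon$, where $\sigma(\cdot)$ is unknown with values in $[\sigma_0,\sigma_1]\subset(0,\infty)$. Take $T=Y$ and $V=1+\sigma_1^2$. Any fixed $\sigma(\cdot)$ with normal errors gives a submodel with $I=\sigma_0^{-2}$. Thus, in the range of Corollary 1, a sequential design that knows $\sigma(\cdot)$ has the same exponent as a fixed design that does not.

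### 3.2. Inference for Conditional Variance Function

Let $Y=\mu(X)+\sigma(X)\varepsilon$, where $\sigma^2=2+m$, the function $\mu$ is arbitrary, and $E\varepsilon^4$ is bounded. Count two responses $Y,Y'$ at the same point as one observation, which at most doubles the sample size. Take $T=(Y-Y')^2/2-2$. The submodel with $\mu=0$ and normal errors has $I=1$.

### 3.3. Inference for Conditional Distribution Function

Fix $y$ and suppose that $P(Y\le y\mid X=x)=1/2+m(x)/4$, the conditional law being otherwise arbitrary. Take $T=4\cdot\mathbf 1_{Y\le y}-2$ and $V=4$. The submodel with responses in $\{y,y+1\}$ has $I=1/3$.

### 3.4. Inference for Varying Coefficient and Partially Linear Models

Let $Y=\mathbf Z^T\boldsymbol\alpha(X)+\mathbf U^T\mathbf b+\sigma(X)\varepsilon$, with bounded coefficients and $\sigma(\cdot)$ as in Section 3.1. Suppose that $\mathbf G=(\mathbf Z^T,\mathbf U^T)^T$ is bounded, is drawn from a fixed law after $X$ is chosen, and has a known nonsingular second moment matrix $\Sigma$. For the target $m=\alpha_1$, take $T=(\Sigma^{-1}\mathbf G)_1Y$. Setting the other coefficients to zero, with normal errors, gives a submodel with $I=EZ_1^2/\sigma_0^2$.

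## 4. DISCUSSION

The results compare rates. They leave room for the constant-factor gains of Zhao & Yao (2012), and for logarithmic gains. We have not tried to minimize the power of $\log n$. The fixed design and its estimate depend on $\mathcal F$, and we make no claim about computation.

Convexity cannot simply be dropped: Castro, Willett, & Nowak (2005) improve on the passive rate $n^{-1/2}$ for piecewise constant functions in the plane with regular boundaries. Our proof also needs symmetry, and we do not know whether the theorem does. Conditional quantiles under an unknown error law are not covered, because Assumption 1(i) is unavailable. Finally, for $1/3<r<1/2$, The gain in Theorem 4 is smaller than the bound in Proposition 1(ii), and we have not determined the largest possible gain in that range.

## APPENDIX

The constant $C$ may change from line to line. It is absolute in Lemmas 1–3 and depends only on $V$ and $I$ in the proof of Theorem 2. A set is $\epsilon$-separated if its pairwise distances exceed $\epsilon$, so a maximal such subset is an $\epsilon$-net. We use three known results.

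**(F1)** *Pisier's inequality* (Pisier, 1989, Theorem 2.5, together with John's theorem). Let $g$ be standard normal in $\mathbb R^k$, and let $\zeta$ be a measurable map from $\mathbb R^k$ into the unit ball of a normed space of dimension at most $p$. Then
$$E\Big\|\sum_{a=1}^k g_aE\{g_a\zeta(g)\}\Big\|\le C\log(2p).$$

**(F2)** *Sudakov's inequality* (Ledoux & Talagrand, 1991, Theorem 3.18). An $\epsilon$-separated subset of $K$ has at most $\exp\{C_0w(K)^2/\epsilon^2\}$ points, where $C_0\ge1$ is absolute.

**(F3)** *Fano's inequality.* If a test identifies each of $P_1,\dots,P_M$ with error probability at most $1/2$, then $\frac12\log M\le\log2+M^{-1}\sum_a{\rm KL}(P_a,Q)$ for every law $Q$.

Width is subadditive under sums of sets and does not increase under orthogonal projection. For symmetric $K$ we have $w(K)\ge E|\langle g,v\rangle|$ for each $v\in K$, and hence

$$\sup_{v\in K}|v|\le\sqrt{\pi/2}\;w(K). \tag{4}$$

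In Lemmas 1–2, $\mathcal F$ is as in Theorem 2. Let $\|\cdot\|_{\mathcal F}$ be its Minkowski functional, which is a norm on the span of $\mathcal F$. For a $p\times k$ matrix $U$ with columns in this span, write $U_i$ for its rows and put $\ell(U)=E\|Ug\|_{\mathcal F}$.

**Lemma 1.** *Let $A$ be a $k\times p$ matrix and let $R\ge R^A_{\rm seq}(N)$. For every such $U$,*

$${\rm tr}(AU)\le\sqrt R\,\Big\{12\sqrt k\,\ell(U)+\sqrt{NI}\max_i|U_i|\Big\}. \tag{5}$$

*Proof.* By homogeneity we may assume $\ell(U)=1/2$. Put $\chi(g)=(1-\|Ug\|_{\mathcal F})_+$. For a unit vector $\theta$, conditioning on $\langle g,\theta\rangle$ and applying Jensen's inequality gives $\|U\theta\|_{\mathcal F}\le\sqrt{\pi/2}\,\ell(U)\le1$. So $\chi$ is 1-Lipschitz. Also $E\chi^2\ge(E\chi)^2\ge1/4$.

Let $\varphi$ be the standard normal density, and give a parameter $u\in\mathbb R^k$ the prior density $\psi=\chi^2\varphi/E\chi^2$. Then $m=Uu$ belongs to $\mathcal F$ almost surely, and

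$$\int\frac{|\nabla\psi|^2}{\psi}\le4E|2\nabla\chi(g)-\chi(g)g|^2\le4(2+\sqrt k)^2\le36k .$$

Fix a sequential design and an estimate $\hat z$. We may assume that $\hat z$ is bounded, by projecting it onto the closure of $A\mathcal F$. The rules for choosing design points do not involve $u$, so the likelihood is $\Lambda(u)=\prod_{t\le N}q_{X_t}\{Y_t,(Uu)_{K_t}\}$, where $K_t$ is the cell containing $X_t$. Given $u$, the score $\nabla\log\Lambda$ is a sum of $N$ martingale differences, each equal to a scalar score times $U_{K_t}$. It therefore has mean zero and second moment at most $NI\max_i|U_i|^2$. Consequently

$$E|\nabla\log(\psi\Lambda)|^2\le36k+NI\max_i|U_i|^2 .$$

For fixed data, $\psi\Lambda$ is a Lipschitz function of $u$ with Gaussian decay. Integrating by parts in $u$, and then integrating over the data, gives

$$E\big\langle\hat z-AUu,\ \nabla\log(\psi\Lambda)\big\rangle={\rm tr}(AU).$$

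Apply the Cauchy–Schwarz inequality, bound the Bayes risk by the maximal risk, and take the infimum over procedures. Since $6\sqrt k=12\sqrt k\,\ell(U)$, this yields (5). ■

For a matrix $L$ with columns $L_1,\dots,L_p$, put $\|L\|_1=\sum_i|L_i|$.

**Lemma 2.** *Under the conditions of Lemma 1, there is a $k\times p$ matrix $L$ such that*

$$\|L\|_1\le\sqrt{NIR},\qquad w\{(A-L)\mathcal F\}\le C\log(2p)\sqrt{kR}.$$

*Proof.* Let $\mathcal U$ be the set of matrices $E\{\zeta(g)g^T\}$, where $\zeta:\mathbb R^k\to\mathcal F$ is measurable. This set is convex and bounded. By (F1), $\ell(U)\le C\log(2p)$ for all $U\in\mathcal U$. For any $k\times p$ matrix $B$,

$$w(B\mathcal F)=\sup_\zeta E\langle g,B\zeta(g)\rangle=\sup_{U\in\mathcal U}{\rm tr}(BU).$$

Put $\lambda=\sqrt{NIR}$. Since ${\rm tr}(LU)=\sum_i\langle L_i,U_i\rangle$, the minimax theorem for bilinear functions gives

$$\min_{\|L\|_1\le\lambda}w\{(A-L)\mathcal F\}=\sup_{U\in\mathcal U}\Big\{{\rm tr}(AU)-\lambda\max_i|U_i|\Big\}.$$

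By (5), the right side is at most $12\sqrt{kR}\,\sup_{\mathcal U}\ell(U)$. ■

The next lemma combines the median of means (Nemirovsky & Yudin, 1983) with minimum distance estimation (Yatracos, 1985).

**Lemma 3.** *Let $K$ be a known subset of a Hilbert space and let $v\in K$ be unknown. Suppose that for each unit vector $\theta$ the data provide $n$ independent and identically distributed variables with mean $\langle v,\theta\rangle$ and second moment at most $s^2$.*

*(a) If $K$ has diameter at most $\Delta$ and contains an $\epsilon$-net of at most $e^h$ points, $h\ge1$, then some estimate satisfies $E|\hat v-v|^2\le C(\epsilon^2+s^2h/n)+\Delta^2e^{-h}$.*

*(b) If $K$ is symmetric and $w(K)\le w$, then some estimate satisfies $E|\hat v-v|^2\le Csw/\sqrt n$.*

*Proof.* (a) The assumption implies $|v|\le s$, so $\hat v=0$ suffices if $24h>n$. Otherwise form $B=\lceil24h\rceil$ groups of size $\lfloor n/B\rfloor\ge n/(2B)$. Let $\hat\mu_\theta$ be a median of the group means, and put $t^2=8s^2B/n$. By Chebyshev's inequality, each group mean is within $t$ of $\langle v,\theta\rangle$ with probability at least $3/4$. Hoeffding's inequality then gives

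$$P(|\hat\mu_\theta-\langle v,\theta\rangle|>t)\le e^{-B/8}\le e^{-3h}.$$

Let $\Theta$ consist of the normalized differences of distinct net points, so that $|\Theta|\le e^{2h}$. Let $\hat v$ be a net point minimizing $\max_{\theta\in\Theta}|\langle\hat v,\theta\rangle-\hat\mu_\theta|$, and let $v^*$ be a net point nearest to $v$. With probability at least $1-e^{-h}$, the criterion at $v^*$ is at most $\epsilon+t$. On this event, taking $\theta$ in the direction of $\hat v-v^*$ gives $|\hat v-v^*|\le2(\epsilon+t)$. Off this event the error is at most $\Delta$.

(b) We may assume $sw>0$. Put $\epsilon^2=sw/\sqrt n$ and $u=w^2/\epsilon^2$. If $u\le1$, take $\hat v=0$ and use (4). Otherwise apply (a) with $h=C_0u$, which (F2) permits. Here $s^2h/n=C_0\epsilon^2$, and (4) gives $\Delta^2e^{-h}\le2\pi\epsilon^2ue^{-u}\le C\epsilon^2$. ■

*Proof of Theorem 2.* Identify the range of $S$ with $\mathbb R^D$. Put

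$$b=\lceil\log_2p\rceil+1,\qquad \rho^2=\max_{1\le j\le2D}j\,R^S_{\rm seq}(j^2n).$$

If $\rho=0$, Lemma 2 and (4) show that $S\mathcal F=\{0\}$, so assume $\rho>0$.

*Step 1: one round.* Let $\mathcal E\subset\mathbb R^D$ be a subspace of dimension $k\ge1$, and let $A=P_{\mathcal E}S$, where $P_{\mathcal E}$ is the orthogonal projection. Projecting an estimate cannot increase its error, so $R^A_{\rm seq}\le R^S_{\rm seq}$. Let $J$ be the least power of two with $J\ge k$. Then $J\le2D$, and there are at most $b$ values $j=1,2,4,\dots,J$. For each of them, Lemma 2 with $N=j^2n$ and $R=\rho^2/j$ gives $L^{(j)}:\mathbb R^p\to\mathcal E$ satisfying

$$\|L^{(j)}\|_1\le\rho\sqrt{Ijn},\qquad w\{(A-L^{(j)})\mathcal F\}\le Cb\rho\sqrt{k/j}.$$

Set $M^{(1)}=L^{(1)}$, and $M^{(j)}=L^{(j)}-L^{(j/2)}$ for $j\ge2$. Then

$$\|M^{(j)}\|_1\le\lambda_j:=2\rho\sqrt{Ijn}\quad(j\ge1),\qquad w(M^{(j)}\mathcal F)\le Cb\rho\sqrt{k/j}\quad(j\ge2). \tag{6}$$

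Since $\sum_jM^{(j)}=L^{(J)}$ and $J\ge k$, inequality (4) gives

$$\sup_{m\in\mathcal F}\Big|Am-\sum_jM^{(j)}m\Big|\le Cb\rho. \tag{7}$$

Zero matrices and zero columns are omitted from what follows. Define

$$\xi^{(j)}_i=\frac{|M^{(j)}_i|}{\|M^{(j)}\|_1},\qquad \Gamma^{(j)}=\sum_i\frac{M^{(j)}_i\{M^{(j)}_i\}^T}{\xi^{(j)}_i}.$$

We have ${\rm tr}\,\Gamma^{(j)}=\|M^{(j)}\|_1^2\le\lambda_j^2$. Hence the positive semidefinite operator $\sum_j\Gamma^{(j)}/\lambda_j^2$ on $\mathcal E$ has trace at most $b$. Let $\mathcal H\subset\mathcal E$ be spanned by eigenvectors for its $\lceil k/2\rceil$ smallest eigenvalues. Each of these eigenvalues is at most $2b/k$, so

$$\theta^T\Gamma^{(j)}\theta\le2b\lambda_j^2/k\qquad\text{for all } j \text{ and all unit vectors }\theta\in\mathcal H. \tag{8}$$

*Step 2: the design.* Start with $\mathcal E=\mathbb R^D$. After each round, replace $\mathcal E$ by the orthogonal complement of $\mathcal H$ in $\mathcal E$. The dimension falls from $k$ to $\lfloor k/2\rfloor$, so $\mathbb R^D$ is the orthogonal sum of at most $b$ spaces $\mathcal H$. Let $\xi$ be the average of the vectors $\xi^{(j)}$ from all rounds, or any probability vector if there are none. Then $\xi_i\ge\xi^{(j)}_i/b^2$ for each of these vectors.

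*Step 3: the estimate.* Fix a round and a value of $j$. The vectors

$$Z_t=T_t\,P_{\mathcal H}M^{(j)}_{K_t}\big/\xi_{K_t},\qquad t\le n,$$

are independent with mean $P_{\mathcal H}M^{(j)}m$. By (8), every unit vector $\theta\in\mathcal H$ satisfies

$$E\langle Z_t,\theta\rangle^2\le Vb^2\,\theta^T\Gamma^{(j)}\theta\le s_j^2:=8VIb^3jn\rho^2/k .$$

For $j=1$ use the sample mean, whose mean squared error is at most $ks_1^2/n\le Cb^3\rho^2$. For $j\ge2$ apply Lemma 3(b) to the set $P_{\mathcal H}M^{(j)}\mathcal F$. By (6), the mean squared error is at most

$$C\,\frac{s_j}{\sqrt n}\cdot b\rho\sqrt{k/j}\ \le\ Cb^{5/2}\rho^2 .$$

Add these estimates over $j$. Since $P_{\mathcal H}A=P_{\mathcal H}S$, Minkowski's inequality and (7) show that the sum estimates $P_{\mathcal H}Sm$ with root mean squared error at most $C\rho(b^{3/2}+b\cdot b^{5/4}+b)\le Cb^{9/4}\rho$. This does not require independence between the pieces. Adding over the at most $b$ orthogonal spaces gives $E|\hat z-Sm|^2\le Cb^{11/2}\rho^2$, which implies (3). ■

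*Proof of Theorem 1.* Let $k_1$ be the least integer with $2^{-2\gamma k_1}\le1/n$, and put $D=2^{dk_1}$. Then $2D\le n^\kappa$ with $\kappa=d+1+d/(2\gamma)$. Let $k_2\ge k_1$ be the least integer with $\delta:=c_02^{-\gamma k_2}\le(nD)^{-2}$. The class $\mathcal G=c_0^{-1}\Pi_{k_2}\mathcal F$ is convex, symmetric and bounded by one. Its members are constant on $p=2^{dk_2}$ cells, and $\log(2p)\le C\log n$. Let $S$ represent $\Pi_{k_1}$ in an orthonormal basis of its range, so that $S$ has rank $D$.

We first bound the sequential risk over $\mathcal G$. Take a procedure with $N$ observations and maximal risk $R$ over $\mathcal F$, and truncate its estimate to $[-1,1]$. For $u\in\mathcal G$, choose $m'\in\mathcal F$ within uniform distance $\delta$ of $u$, as (1) allows. By the chain rule, the laws of the data under $u$ and $m'$ have divergence at most $NI\delta^2$. By Pinsker's inequality their total variation distance is at most $\sqrt{NI}\,\delta$. Therefore

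$$E_u\|\hat m-u\|^2\le2E_u\|\hat m-m'\|^2+2\delta^2\le2R+8\sqrt{NI}\,\delta+2\delta^2 .$$

The same bound holds for $\Pi_{k_1}\hat m$ as an estimate of $\Pi_{k_1}u$. Taking $N=j^2n$ with $j\le2D$, we see that the maximum in (3) for the class $\mathcal G$ is at most

$$2\max_{1\le j\le n^\kappa}j\,R_{\rm seq}(j^2n)+C/n .$$

Now draw a cell according to the vector $\xi$ of Theorem 2, and draw $X$ uniformly in that cell. This defines a design density. Under any law in the model, the conditional mean of $T/c_0$ given the cell is the value there of $u=c_0^{-1}\Pi_{k_2}m\in\mathcal G$. Its conditional second moment is at most $V$. Theorem 2 therefore provides an estimate of $\Pi_{k_1}u=c_0^{-1}\Pi_{k_1}m$. Multiplying it by $c_0$ and using $\|m-\Pi_{k_1}m\|^2\le c_0^2/n$ proves (2). ■

*Proof of Corollary 1.* Part (i) follows from (2), because $j(j^2n)^{-r}\le n^{-r}$ when $r\ge1/2$.

For (ii), the two-point bound between $\pm tm$, with $t$ a small multiple of $n^{-1/2}$, gives $R_{\rm seq}(n)\ge c/n$. So $r_{\rm seq}\le1$. For every $\eta>0$ we have $R_{\rm seq}(N)=O(N^{-r_{\rm seq}+\eta})$. Since $r_{\rm seq}\ge1/2$, the maximum in (2) is $O\{n^{-r_{\rm seq}+(2\kappa+1)\eta}\}$. Letting $\eta\to0$ gives $r_{\rm fix}\ge r_{\rm seq}$, and the reverse inequality is immediate. ■

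*Proof of Proposition 1.* Under the uniform design and for $\|\theta\|=1$, the variable $T\theta(X)$ has mean $\langle m,\theta\rangle$ and second moment at most $V$. So Lemma 3 applies to $\mathcal F$ with $s^2=V$ and $\Delta=2$. Part (i) is then Lemma 3(b).

For (ii), put $N=\lceil n^{1/(1+r)}\rceil$ and $\epsilon^2=CN^{-r}$, with $C$ so large that some sequential procedure with $N$ observations has maximal risk at most $\epsilon^2/8$. By Markov's inequality, it identifies each member of an $\epsilon$-separated subset of $\mathcal F$ with error probability at most $1/2$. Each of the corresponding laws has divergence at most $NI$ from the law under the zero function. By (F3), the subset has at most $e^{C'N}$ members. Lemma 3(a) now gives $R_U(n)=O(N^{-r}+N/n)$. ■

*Proof of Theorem 3.* By Theorem 1, it suffices to show that $R_U(n)\le C\delta^2\log n$, where $\delta^2=16R_{\rm fix}(n)+1/n$. Choose a density $f$ and an estimate with maximal risk at most $\delta^2/8$. Let $\mathcal M$ be a finite $\delta$-separated subset of $\{m\in\mathcal F:\|m\|\le4\delta\}$. For each $t$, apply (F3) to the shift of $\mathcal M$ by $t$:

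$$\tfrac12\log|\mathcal M|\le\log2+\frac{nI}{|\mathcal M|}\sum_{m\in\mathcal M}\int m(x+t \bmod 1)^2f(x)\,dx .$$

Averaging over $t$ replaces each integral by $\|m\|^2\le16\delta^2$. Hence $\log|\mathcal M|\le Cn\delta^2$.

Let $u\ge2\delta$ and $m_0\in\mathcal F$. By convexity and symmetry, the map $m\mapsto(\delta/u)(m-m_0)$ sends $\mathcal F$ into itself. It takes any $u$-separated subset of $\{m\in\mathcal F:\|m-m_0\|\le4u\}$ to a set of the form $\mathcal M$. So this ball has a $u$-net of at most $\exp(Cn\delta^2)$ points.

Start from the ball of radius one about zero, and reduce the radius by a factor of four at each step. Since $\delta\ge n^{-1/2}$, after $O(\log n)$ steps we obtain a $2\delta$-net of $\mathcal F$ with at most $e^h$ points, where $h=Cn\delta^2\log n\ge\max(1,\log n)$. Lemma 3(a), applied as in the proof of Proposition 1, completes the proof. ■

*Proof of Theorem 4.* The functions $h_{\nu cl}$ are distinct Haar functions, so they are orthogonal. Put $e_{\nu c}=D_\nu^{-1}\sum_l\theta_{\nu cl}^2$. Then

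$$\|m\|^2=\sum_\nu k_\nu^{-1}\sum_ce_{\nu c},\qquad \sum_{\nu,c}\sqrt{e_{\nu c}}\le1,\qquad k_\nu\le k_\nu^{\beta-1}\le D_\nu\le2k_\nu^{\beta-1}.$$

The class is convex, symmetric and bounded by one. The operator $\Pi_k$ deletes the scales with $\lceil\beta\nu\rceil\ge k$. Hence $\Pi_k\mathcal F_\beta\subset\mathcal F_\beta$ and $\|m-\Pi_km\|^2\le2^{-(k-1)/\beta}$, and Assumption 2 holds.

*Fixed designs.* Let $\nu$ be the least scale with $k_\nu D_\nu\ge2n$, so that $k_\nu\le Cn^{1/\beta}$. Choose one block of this scale uniformly at random. Give its coefficients independent random signs $\pm1$, and set all other coefficients to zero. Whatever the design points are, at least half of the $k_\nu D_\nu$ intervals contain none of them. If such an interval lies in the chosen block, its sign is independent of the data, and it contributes at least its length $1/(k_\nu D_\nu)$ to the expected loss. Each interval lies in the chosen block with probability $1/k_\nu$. The Bayes risk is therefore at least $1/(2k_\nu)$.

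*Two batches.* To measure $\theta_{\nu cl}$, draw $X$ uniformly on its interval and record $Yh_{\nu cl}(X)$. By orthogonality this has mean $\theta_{\nu cl}$, and its second moment is at most 2. Let $n$ be large, and put $n_0=\lfloor n/(C_1\log^2n)\rfloor$ for a constant $C_1$ chosen below. We treat the scales separately, writing $k,D,e_c$ for $k_\nu,D_\nu,e_{\nu c}$.

(a) If $k^3D\le n_0$, estimate every coefficient by the mean of $\lfloor n_0/(kD)\rfloor$ measurements. The risk at this scale is at most $4kD/n_0\le Cn_0^{-2/(\beta+2)}$.

(b) If $D\le n_0<k^3D$, put $j=\lfloor(n_0/D)^{1/3}\rfloor$. In the first batch we estimate each $e_c$. Draw $l$ uniformly, and multiply two independent means of $j$ measurements of $\theta_{\nu cl}$. The product has mean $e_c$ and second moment at most

$$D^{-1}\sum_l(\theta_{\nu cl}^2+2/j)^2\le8(e_c+j^{-2}).$$

By Chebyshev's inequality, the average of $128j^2$ independent products is within $(e_c+j^{-2})/2$ of $e_c$ with probability at least $3/4$. Let $\hat e_c$ be a median of $\lceil16\log n\rceil$ such averages. Since $k\le n$, Hoeffding's inequality shows that, with probability at least $1-1/n$,

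$$|\hat e_c-e_c|\le(e_c+j^{-2})/2\qquad\text{for all } c. \tag{9}$$

Select the blocks with $\hat e_c>j^{-2}$, keeping at most $2j$ of them. Under (9), each such block has $e_c>1/(3j^2)$, so there are fewer than $2j$ and all are kept. Each remaining block has $e_c\le3/j^2$, so the remaining $e_c$ sum to at most $\sqrt3/j$.

In the second batch, estimate each coefficient of a selected block by the mean of $j^2$ new measurements. Estimate the other coefficients by zero. The risk at this scale is at most

$$\frac{4+\sqrt3}{kj}+\frac1n\ \le\ Ck^{(\beta-4)/3}n_0^{-1/3}+\frac1n .$$

In this case $(n_0/2)^{1/(\beta+2)}\le k\le n_0^{1/(\beta-1)}$. Evaluating at the two endpoints shows that the risk is at most $Cn_0^{-r(\beta)}$. Because $k\le D$, the number of observations used is at most $Ckj^3\log n+2j^3D\le Cn_0\log n$.

(c) If $D>n_0$, estimate all coefficients by zero. These scales together contribute at most $\sum k^{-1}\le Cn_0^{-1/(\beta-1)}$.

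At most $\log_2n$ scales fall under (a) or (b). The total number of observations is thus at most $n$ when $C_1$ is large enough, and only the second part of (b) uses earlier responses. The total risk is $O\{n_0^{-r(\beta)}\log n\}$, which is $O\{n^{-r(\beta)}(\log n)^2\}$ because $r(\beta)<1/2$. ■
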